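\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumpt}{Assumption}[section]
\newtheorem{property}{Property}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Convergence of Adam\\ under the ABC Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam converges under the hypotheses customary for stochastic gradient descent
(SGD): a smooth loss that is bounded below, and unbiased stochastic gradients
satisfying the ABC inequality. This result of Jin, Li, Yu and Wang consists of a
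sample complexity bound, almost sure convergence and $L_1$ convergence, and its
proof is long.

We derive all three statements from one inequality whose proof takes about a
page. Averaging the \emph{future} learning rates removes the momentum exactly.
Comparing this average with a \emph{capped} past learning rate makes the
resulting errors small enough to be absorbed. The algorithm and the assumptions
are unchanged, and the conclusions are slightly stronger: at confidence $1-s$
the factor $s^{-2}$ becomes $s^{-3/2}$, the factor $\ln^2T$ becomes
$\ln^{3/2}T$, and $L_1$ convergence becomes $L_2$ convergence.
\end{abstract}

\section{Introduction}

Adam \citep{kingma} is a standard optimizer in deep learning. It is harder to
analyze than SGD because its learning rate is correlated with the current
stochastic gradient, and because momentum couples that gradient to all later
learning rates. The ABC inequality \citep{khaled} adds a feedback loop, since it
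lets the noise grow with the loss.

\citet{jin25} treat this setting and obtain a sample complexity bound with no
dependence on the inverse of the smoothing term, together with almost sure and
$L_1$ convergence of the last-iterate gradient. We give a short, self-contained
proof of these three results over their whole range of hyperparameters. The
central step, Lemma~\ref{lem:main}, bounds the expected maximum of the loss
along the trajectory. Table~\ref{tab} shows what replaces each part of the
original argument. We use none of that paper's lemmas, and we prove the one
martingale inequality we need from Doob's inequality.

\begin{table}[ht]
\centering\small
\caption{Comparison of the two proofs.}\label{tab}
\begin{tabular}{p{0.17\textwidth}p{0.43\textwidth}p{0.30\textwidth}}
\toprule
\textbf{Step} & \textbf{\citet{jin25}} & \textbf{This paper}\\
\midrule
Quadratic error & Preliminary growth bound, then a bootstrap
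 & One summation by parts\\
Momentum & Auxiliary sequence with a residual, controlled by a second descent
 analysis & An identity with no residual\\
Learning-rate bias & Random product weight, with moments estimated by iterating
 Burkholder's inequality & A scalar inequality with two cases\\
A.s.\ convergence & Excursions between stopping times, martingale convergence
 & One absolutely convergent series\\
$L_1$ convergence & Separate hitting-time argument for a dominating function
 & Immediate from Lemma~\ref{lem:main}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

We group the closest results by their assumption on the stochastic gradient, and
then credit the techniques that we borrow.

\paragraph{Bounded Stochastic Gradients:}
\citet{defossez} give a simple analysis of Adam for almost surely bounded
stochastic gradients, and \citet{zou} treat time-varying $\beta_2$ under a
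uniform second-moment bound. Both assumptions exclude the feedback between loss
and noise. Our Property~\ref{p:quad} is a form of the logarithmic estimate used
in these papers.

\paragraph{Affine Noise Variance:}
\citet{faw}, \citet{wang23} and \citet{attia} study AdaGrad-type methods when
the noise grows with the gradient. The last of these controls the running
maximum of the loss with high probability, under stronger tail assumptions.
\citet{jin24} bound the expected supremum of the loss for AdaGrad-Norm, deduce
almost sure and mean-square convergence, and extend the method to RMSProp. We
follow the same order of deduction. Their bound uses a stopping-time partition
and additional assumptions at infinity and near critical points.

\paragraph{Bounded Variance and the ABC Inequality:}
For SGD under the ABC inequality, see \citet{khaled} and \citet{milzarek}. For
Adam, \citet{jin26a} assume bounded variance, and \citet{jin26b} allow
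generalized smoothness and a generalized ABC inequality. Both reach the
confidence factor $s^{-1/2}$ up to logarithms, which is better than ours. They
fix the horizon $T$, take $\beta_2=1-1/T$ and choose a suitable step-size
prefactor, so their theorems do not cover the schedules or the last-iterate
limits considered here. For these we know of no proof other than that of
\citet{jin25}.

\paragraph{Borrowed Techniques:}
Comparison with a predictable learning rate appears in \citet{ward}. Telescoping
the differences of successive learning rates appears in \citet{chen},
\citet{wang23} and \citet{jin25}, and the monotonicity in Property~\ref{p:mono}
is observed in the last of these. Auxiliary sequences for momentum are classical
\citep{ghadimi,liu}, and \citet{sebbouh} give an exact reformulation for
deterministic time-varying parameters. Studying the increments of a power of the
gradient norm is in the spirit of \citet[Section~4.3]{bottou}, who use the
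square under extra smoothness. What we add is the use of a non-adapted auxiliary
sequence together with a capped predictable learning rate.

\section{Preliminaries}

Products, quotients, square roots, minima, positive parts and inequalities of
vectors are taken coordinatewise. We write $\|\cdot\|$ for the Euclidean norm
and $\|\cdot\|_1$ for the $\ell_1$ norm.

\subsection{Adam}

Fix $w_1\in\R^d$, $m_0=0$, $v_0=v\mathbf 1$ with $v>0$, and a smoothing term
$\mu>0$. At step $t\ge1$, Adam receives a stochastic gradient $g_t$ at $w_t$ and
computes
\begin{align*}
v_t&=(1-\theta_t)v_{t-1}+\theta_tg_t^2, &
m_t&=\beta m_{t-1}+(1-\beta)g_t,\\
a_t&=\frac{\eta_t}{\sqrt{v_t}+\mu}, &
w_{t+1}&=w_t-a_tm_t .
\end{align*}
In the usual notation, $\beta=\beta_1$ and $\theta_t=1-\beta_{2,t}$. Let
$\mathcal F_t=\sigma(g_1,\dots,g_t)$ and $\E_t=\E[\,\cdot\mid\mathcal F_t]$. A
sequence is \emph{predictable} if its $t$-th term is
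$\mathcal F_{t-1}$-measurable. We write $h_t=\nabla f(w_t)$.

\subsection{Assumptions}

\begin{assumpt}[Lower Bound]\label{a1}
There is $f^*\in\R$ such that $f\ge f^*$ on $\R^d$.
\end{assumpt}

\begin{assumpt}[$L$-Smoothness]\label{a2}
The loss $f$ is differentiable and $\nabla f$ is $L$-Lipschitz.
\end{assumpt}

\begin{assumpt}[ABC Inequality]\label{a3}
There are $A,B,C\ge0$ such that, for every $t\ge1$,
\[
\E_{t-1}g_t=h_t,\qquad
\E_{t-1}\|g_t\|^2\le A(f(w_t)-f^*)+B\|h_t\|^2+C .
\]
\end{assumpt}

Put $F=f-f^*+1$, $F_t=F(w_t)$ and $K=1+A+2LB+C$. Smoothness gives the descent
inequality $F(y)\le F(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$, and
hence
\begin{equation}\label{eq:basic}
\|\nabla f(x)\|^2\le2LF(x),\qquad
F(y)\le2F(x)+L\|y-x\|^2,\qquad
\E_{t-1}\|g_t\|^2\le KF_t .
\end{equation}
The first bound comes from minimizing the descent inequality over $y$. The
second follows from the first and AM--GM, and the third from the first and
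Assumption~\ref{a3}.

\subsection{Hyperparameter Settings}\label{s:hyper}

We use the settings of \citet{jin25}: $\beta\in[0,1)$,
$\theta_1=\alpha_0\in[0,1)$, and
\[
\theta_t=t^{-\gamma}\ \ (t\ge2),\qquad \eta_t=t^{-1/2-\delta},\qquad
0\le\delta\le\tfrac12,\qquad 1\le\gamma\le1+2\delta .
\]
Let $H_T=\sum_{t\le T}\eta_t^2$. Then $1\le H_T\le1+\ln T$, and
$H_T\le1+1/(2\delta)$ when $\delta>0$.

The letter $c$ denotes positive constants that depend only on
$d,L,A,B,C,F_1,v,\alpha_0,\beta$. They may change from line to line, and they do
not depend on $T,s,\mu,\gamma$ or $\delta$.

\section{Theoretical Results}

Assumptions~\ref{a1}--\ref{a3} and the settings of Section~\ref{s:hyper} are in
force from now on, except that Appendix~\ref{app:empty} leaves the range of
$\gamma$. The next three theorems imply Theorems 3.1--3.3 of \citet{jin25}.

\subsection{Non-Asymptotic Sample Complexity}

\begin{thm}[Sample Complexity]\label{t:rate}
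For every $T\ge1$ and $s\in(0,1)$, with probability at least $1-s$,
\[
\frac1T\sum_{t=1}^T\|\nabla f(w_t)\|^2
\le\frac{c\,(1+\mu)}{T^{1/2-\delta}}\Big(\frac{H_T}{s}\Big)^{3/2}
=\begin{cases}
\mathcal O\big(s^{-3/2}\,T^{-1/2+\delta}\big),&\delta>0,\\[2pt]
\mathcal O\big(s^{-3/2}\,T^{-1/2}(1+\ln T)^{3/2}\big),&\delta=0.
\end{cases}
\]
\end{thm}

The bound is uniform as $\mu\to0$. Some growth as $\mu\to\infty$ is unavoidable,
because the iterates then stop moving.

\begin{rem}
\citet{jin25} state the rate $s^{-2}T^{-1/2+\delta}$ for $0<\delta<1/2$ and the
rate $s^{-2}T^{-1/2}\ln^2T$ for $\gamma=1$, $\delta=0$. They also list a rate
for $\gamma>1$, $\delta=0$. That case is empty, since their settings require
$\gamma\le1+2\delta$. It cannot be recovered by dropping this requirement:
Appendix~\ref{app:empty} shows that the listed rate is then false.
\end{rem}

\subsection{Asymptotic Convergence}

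\begin{thm}[Almost Sure Convergence]\label{t:as}
If $\gamma>1$ and $\delta>0$, then $\|\nabla f(w_t)\|\to0$ almost surely.
\end{thm}

\begin{thm}[$L_2$ and $L_1$ Convergence]\label{t:mean}
If $\gamma>1$ and $\delta>0$, then $\E\|\nabla f(w_t)\|^2\to0$. In particular,
$\E\|\nabla f(w_t)\|\to0$.
\end{thm}

\section{Framework for Analyzing Adam}

This section states the steps of the argument, and
Appendices~\ref{app:prop}--\ref{app:main} prove them. We bound the following two
quantities in terms of each other:
\[
\Phi_T=\max_{t\le T}F_t,\qquad Q_T=\sum_{t\le T}\|a_tg_t\|^2 .
\]

\subsection{Key Properties of the Learning Rates}

\begin{property}\label{p:mono}
The sequence $(a_t)$ is nonincreasing. Every $F_t$, $\|g_t\|^2$ and $Q_T$ is
integrable.
\end{property}

Because of the normalization by $v_t$, the quadratic error $Q_T$ depends only
logarithmically on the size of the loss.

\begin{property}\label{p:quad}
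For $t\le T$ we have $\E\|v_t\|_1\le dv+K\,\E\Phi_T$. Moreover,
$\E Q_T\le c\,(H_T+\ln\E\Phi_T)$.
\end{property}

\subsection{Removing the Momentum Term}

The gradient $g_t$ enters step $t+j$ with weight $(1-\beta)\beta^ja_{t+j}$. We
charge all of these contributions at time $t$ by defining
\[
b_t=(1-\beta)\sum_{j\ge0}\beta^ja_{t+j},\qquad
e_t=\frac{\beta}{1-\beta}\,b_tm_{t-1},\qquad x_t=w_t-e_t .
\]

\begin{property}\label{p:mom}
We have $0<b_t\le a_t$, $x_1=w_1$, and
\[
x_{t+1}=x_t-b_tg_t,\qquad \sum_{t\le T}\|e_t\|^2\le\frac{Q_T}{(1-\beta)^2}.
\]
\end{property}

The variables $b_t,e_t,x_t$ depend on the future of the run. This causes no
difficulty, because they appear only in pathwise inequalities.

\subsection{Establishing the Maximal Descent Inequality}

To use unbiasedness, we must compare $b_t$ with a predictable learning rate. The
natural choice $a_{t-1}$ leaves an error of order $K\Phi_T$ times the total
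decrease of the learning rate. That decrease is bounded, but it is not small, so
the error cannot be absorbed. We make it small by imposing a cap:
\[
\eps=\frac{1-\beta}{1000\,dK},\qquad p_1=\eps\mathbf 1,\qquad
p_t=\min\{a_{t-1},\eps\mathbf 1\}\ \ (t\ge2),\qquad
G_T=\sum_{t\le T}\langle p_t,h_t^2\rangle .
\]
The sequence $(p_t)$ is predictable and nonincreasing, and each coordinate
decreases by at most $\eps$ in total. In a coordinate where $b_t$ exceeds the
cap, the excess is paid for by the descent term and a multiple of the quadratic
error. The cap belongs to the analysis only.

\begin{lemma}[Maximal Descent Inequality]\label{lem:main}
For every $T\ge1$,
\begin{equation}\label{eq:main}
\E[\Phi_T+G_T]\le c\,(1+\E Q_T).
\end{equation}
Consequently,
\begin{equation}\label{eq:all}
\E\big[\Phi_T+G_T+Q_T+\|v_T\|_1\big]\le c\,H_T .
\end{equation}
\end{lemma}

\begin{rem}
The uncapped comparison leads \citet{jin25} to exponential moments of sums
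$\Lambda=\sum_t\E_{t-1}X_t$, where $X_t\ge0$ is adapted and has a constant sum.
Lemma B.5(iii) of the arXiv version implies that all these moments are finite,
which fails in that generality. If $\tau$ is the time of the first head in fair
coin tossing and $X_t=\mathbf 1\{\tau=t\}$, then $\Lambda=\tau/2$ and
$\E e^{2\Lambda}=\infty$. With the cap, no exponential moment is needed.
\end{rem}

\subsection{Deriving Sample Complexity and Asymptotic Convergence}

Theorem~\ref{t:rate} follows from \eqref{eq:all} by Markov's inequality. When
$\delta>0$, the right side of \eqref{eq:all} is bounded in $T$. For $\gamma>1$
we deduce that $\|\nabla f(x_t)\|^3$ has summable increments and that its limit
is zero, which gives Theorem~\ref{t:as}. Theorem~\ref{t:mean} then holds by
dominated convergence, since $\sup_tF_t$ is integrable.

\section{Conclusion}

The three convergence guarantees for Adam under the ABC inequality follow from
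the single estimate \eqref{eq:all}. Its main part, \eqref{eq:main}, uses only
that the learning rates are positive, adapted, bounded and nonincreasing. It
therefore applies to any momentum method with such learning rates.

\appendix

\section{Proofs of the Properties of the Learning Rates and the Momentum}
\label{app:prop}

Let $\underline v=(1-\alpha_0)v>0$, so that $v_1\ge\underline v$.

\begin{proof}[Proof of Property~\ref{p:mono}]
For $t\ge2$ we have $\theta_t\le1/t$, so $tv_t\ge(t-1)v_{t-1}$. Hence
$1/a_t=t^\delta(\sqrt{tv_t}+\mu\sqrt t)$ is nondecreasing, and
$a_t\le a_1\le\underline v^{-1/2}$. Suppose $F_1,\dots,F_t$ are integrable. By
\eqref{eq:basic}, $g_1,\dots,g_t$ are square integrable. Then so is $a_tm_t$,
and $F_{t+1}\le2F_t+L\|a_tm_t\|^2$ is integrable. Induction gives the claims.
\end{proof}

\begin{proof}[Proof of Property~\ref{p:quad}]
The number $\|v_t\|_1$ is a convex combination of
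$dv,\|g_1\|^2,\dots,\|g_t\|^2$ with deterministic weights, so \eqref{eq:basic}
gives the first claim.

For $t\ge2$, the bounds $1-x\le-\ln x$ and $\theta_t\le1/2$ give
\begin{equation}\label{eq:log}
\frac{\theta_tg_t^2}{v_t}=1-\frac{(1-\theta_t)v_{t-1}}{v_t}
\le\ln\frac{v_t}{v_{t-1}}+2\theta_t .
\end{equation}
Let $\ell_t=\sum_i\E\ln(v_{t,i}/v_{1,i})$. It is finite because $v_t$ is
integrable and $v_t\ge\underline v/t$. We have $\ell_1=0$, and Jensen's
inequality gives
\[
\ell_t\le\bar\ell:=d\ln\frac{dv+K\,\E\Phi_T}{\underline v}\qquad(t\le T).
\]
The weights $r_t=\eta_t^2/\theta_t=t^{\gamma-1-2\delta}$, $t\ge2$, are
nonincreasing and lie in $(0,1]$. Since $a_t^2\le\eta_t^2/v_t$, multiplying
\eqref{eq:log} by $r_t$ yields
$\E\|a_tg_t\|^2\le r_t(\ell_t-\ell_{t-1})+2d\eta_t^2$. For $T\ge2$, summation by
parts gives
\[
\sum_{t=2}^Tr_t(\ell_t-\ell_{t-1})
=r_T\ell_T+\sum_{t=2}^{T-1}(r_t-r_{t+1})\ell_t\le\bar\ell .
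\]
Adding the term $t=1$, we obtain
$\E Q_T\le KF_1/\underline v+\bar\ell+2dH_T$ for all $T\ge1$.
\end{proof}

\begin{proof}[Proof of Property~\ref{p:mom}]
Monotonicity gives $0<b_t\le a_t$, and $m_0=0$ gives $x_1=w_1$. Since
$b_t=(1-\beta)a_t+\beta b_{t+1}$,
\[
x_{t+1}=w_t-a_tm_t-\frac{\beta}{1-\beta}b_{t+1}m_t
=w_t-\frac{b_tm_t}{1-\beta}=x_t-b_tg_t .
\]
Finally, $e_t=\sum_{k<t}\beta^{t-k}b_tg_k$ and $b_t\le a_k$ for $k<t$. By
Cauchy--Schwarz,
$\|e_t\|^2\le(1-\beta)^{-1}\sum_{k<t}\beta^{t-k}\|a_kg_k\|^2$. Now sum over
$t\le T$.
\end{proof}

\section{A Lemma from Probability Theory}

The following inequality is classical \citep{bg,lenglart}. We include the
standard proof.

\begin{lemma}\label{lem:bg}
Let $M_n=\sum_{t\le n}X_t$ be a martingale with $M_0=0$, and suppose that
$V_n=(\sum_{t\le n}\E_{t-1}X_t^2)^{1/2}$ is almost surely finite. Then
$\E\max_{n\le T}|M_n|\le3\,\E V_T$.
\end{lemma}

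\begin{proof}
Fix $\lambda>0$. Since $(V_t)$ is predictable,
$M'_n=\sum_{t\le n}X_t\mathbf 1\{V_t\le\lambda\}$ is a martingale with
$\E(M'_T)^2\le\E\min\{V_T^2,\lambda^2\}$. It agrees with $M$ up to time $T$ on
$\{V_T\le\lambda\}$. By Doob's maximal inequality,
\[
\Pro\Big(\max_{n\le T}|M_n|>\lambda\Big)
\le\Pro(V_T>\lambda)+\E\min\{V_T^2/\lambda^2,1\}.
\]
The right side integrates over $\lambda>0$ to $\E V_T+2\,\E V_T$.
\end{proof}

\section{Proofs of the Main Lemma and the Theorems}\label{app:main}

Throughout this appendix, $\xi_t=\|g_t\|^2/(KF_t)$ and
$\widetilde G_T=\sum_{t\le T}(1+\xi_t)\langle p_t,h_t^2\rangle$. Since
$\E_{t-1}\xi_t\le1$ and $p_t,h_t$ are predictable,
\begin{equation}\label{eq:tilde}
\E\widetilde G_T\le2\,\E G_T .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:main}}

\emph{Step 1: replacing $b_t$ by $p_t$.}
Let $D_t=(p_t-b_t)_+$. Since $a_{t+j}\ge p_{t+j+1}$ and $(p_t)$ is
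nonincreasing, $D_t\le(1-\beta)\sum_{j\ge0}\beta^j(p_t-p_{t+j+1})$. Telescoping
in $t$ gives, in every coordinate,
\begin{equation}\label{eq:D}
\sum_{t\ge1}D_t\le(1-\beta)\sum_{j\ge0}\beta^j(j+1)\eps=\frac{\eps}{1-\beta}.
\end{equation}
We claim that, again in every coordinate,
\begin{equation}\label{eq:key}
(p_t-b_t)h_tg_t\le\tfrac14(1+\xi_t)\,p_th_t^2+KF_tD_t+\eps^{-1}(a_tg_t)^2 .
\end{equation}
Fix a coordinate and omit its index. If $b_t\le p_t$, then
$p_t-b_t=D_t\le p_t$, and AM--GM gives
\[
D_th_tg_t\le D_t\Big(\frac{h_t^2g_t^2}{4KF_t}+KF_t\Big)
\le\tfrac14\xi_t\,p_th_t^2+KF_tD_t .
\]
If $b_t>p_t$, then $p_t=\eps$. For $t=1$ this is the definition, and for $t\ge2$
it holds because $b_t\le a_{t-1}$. Also $|p_t-b_t|\le a_t$, so
\[
(p_t-b_t)h_tg_t\le|h_t|\,|a_tg_t|\le\tfrac14p_th_t^2+\eps^{-1}(a_tg_t)^2 .
\]
This proves \eqref{eq:key}.

\medskip\noindent\emph{Step 2: pathwise descent.}
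The descent inequality, Property~\ref{p:mom} and
$\|\nabla f(x_t)-h_t\|\le L\|e_t\|$ give
\begin{equation}\label{eq:desc}
F(x_{t+1})\le F(x_t)-\langle h_t,b_tg_t\rangle+L\|e_t\|^2+L\|a_tg_t\|^2 .
\end{equation}
Decompose
\[
-\langle h_t,b_tg_t\rangle
=-\langle p_t,h_t^2\rangle+X_t+\langle(p_t-b_t)h_t,g_t\rangle,
\qquad X_t=\langle p_th_t,h_t-g_t\rangle .
\]
Then $M_n=\sum_{t\le n}X_t$ is a martingale. Sum \eqref{eq:desc} over $t\le n$
and apply \eqref{eq:key}, \eqref{eq:D} and Property~\ref{p:mom}. With
$c_0=L+L(1-\beta)^{-2}+\eps^{-1}$, we obtain for all $0\le n\le T$
\[
F(x_{n+1})+G_n\le Z:=F_1+c_0Q_T+\tfrac14\widetilde G_T
+\frac{dK\eps}{1-\beta}\,\Phi_T+\max_{k\le T}|M_k| .
\]
Both terms on the left are nonnegative. Moreover,
$F_t\le2F(x_t)+L\|e_t\|^2$ by \eqref{eq:basic}, and
$L\|e_t\|^2\le c_0Q_T\le Z$ for $t\le T$. Therefore
\begin{equation}\label{eq:Z}
G_T\le Z,\qquad \Phi_T\le3Z .
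\end{equation}

\medskip\noindent\emph{Step 3: absorption.}
We have
$\E_{t-1}X_t^2\le\|p_th_t\|^2\,\E_{t-1}\|g_t\|^2
\le\eps KF_t\langle p_t,h_t^2\rangle$. Hence, in the notation of
Lemma~\ref{lem:bg}, $V_T^2\le\eps K\Phi_TG_T\le3\eps KZ^2$. That lemma, together
with \eqref{eq:tilde} and \eqref{eq:Z}, gives
\[
\E Z\le F_1+c_0\,\E Q_T
+\Big(\frac12+\frac{3dK\eps}{1-\beta}+3\sqrt{3\eps K}\Big)\E Z .
\]
By the choice of $\eps$, the bracket is at most $0.5+0.003+3\sqrt{0.003}<3/4$.
Also $\E Z<\infty$, by Property~\ref{p:mono}, \eqref{eq:basic} and
\eqref{eq:tilde}. Thus $\E Z\le4(F_1+c_0\,\E Q_T)$, and \eqref{eq:main} follows
from \eqref{eq:Z}.

Finally, by \eqref{eq:main} and Property~\ref{p:quad}, the finite number
$y=\E[\Phi_T+G_T]\ge1$ satisfies $y\le c(H_T+\ln y)$. Since
$c\ln y\le y/2+c\ln(2c)$, we get $y\le cH_T$ with a new constant. Inserting this
into Property~\ref{p:quad} proves \eqref{eq:all}. \qed

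\subsection{Proof of Theorem~\ref{t:rate}}

For $t\le T$, monotonicity gives $1/p_t\le1/\eps+1/a_T$. Hence
\[
\sum_{t\le T}\|h_t\|^2
\le\Big(\frac1\eps+\frac{\mu+\|v_T\|_1^{1/2}}{\eta_T}\Big)G_T .
\]
By \eqref{eq:all} and Markov's inequality, $G_T+\|v_T\|_1\le cH_T/s$ with
probability at least $1-s$. On this event the right side is at most
$c(1+\mu)\eta_T^{-1}(H_T/s)^{3/2}$, since $\eta_T\le1\le H_T/s$. Divide by $T$
and use $T\eta_T=T^{1/2-\delta}$. \qed

\subsection{Proof of Theorem~\ref{t:as}}

Since $\delta>0$, the sequence $H_T$ is bounded. By \eqref{eq:all},
\eqref{eq:tilde} and monotone convergence, the limits $\Phi_\infty$, $Q_\infty$
and $\widetilde G_\infty$ are integrable. Since $\gamma>1$, so is
$\sup_t\|v_t\|_1\le dv+\sum_t\theta_t\|g_t\|^2$. Fix a trajectory on which these
four quantities are finite.

On this trajectory $p_t\ge\kappa\eta_t$, where
$\kappa=\min\{\eps,(\mu+\sup_t\|v_t\|_1^{1/2})^{-1}\}>0$. Also
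$\|g_t\|\le\sqrt{K\Phi_\infty}\,(1+\xi_t)$. Put $q_t=\|a_tg_t\|$, so that
$q_t\le\eta_t\|g_t\|/\mu$. The finiteness of $\widetilde G_\infty$ and
$Q_\infty$, with Property~\ref{p:mom}, gives
\begin{equation}\label{eq:sums}
\sum_t(\eta_t+q_t)\|h_t\|^2<\infty,\qquad
\sum_t\big(q_t^2+\|e_t\|^2\big)<\infty .
\end{equation}
Let $y_t=\|\nabla f(x_t)\|$. Smoothness gives $|y_{t+1}-y_t|\le Lq_t$ and
$\big|y_t-\|h_t\|\big|\le L\|e_t\|$. Therefore
\[
|y_{t+1}^3-y_t^3|\le3Lq_t(y_t+Lq_t)^2
\le9Lq_t\big(\|h_t\|^2+L^2\|e_t\|^2+L^2q_t^2\big).
\]
By \eqref{eq:sums}, $(q_t)$ is bounded and the right side is summable. So $y_t$
converges, and since $e_t\to0$, the sequence $\|h_t\|$ has the same limit. This
limit is zero, because $\sum_t\eta_t\|h_t\|^2<\infty$ while
$\sum_t\eta_t=\infty$ for $\delta\le1/2$. \qed

\subsection{Proof of Theorem~\ref{t:mean}}

By \eqref{eq:basic}, $\|h_t\|^2\le2L\Phi_\infty$, and $\Phi_\infty$ is
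integrable. Theorem~\ref{t:as} and dominated convergence give
$\E\|h_t\|^2\to0$. Hence $\E\|h_t\|\le(\E\|h_t\|^2)^{1/2}\to0$. \qed

\section{The Excluded Case $\gamma>1$, $\delta=0$}\label{app:empty}

Nothing above depends on this appendix. It shows that the empty case in
Theorem~3.1 of \citet{jin25} cannot be read as a claim outside the range
$\gamma\le1+2\delta$. The example uses state-dependent noise to push the iterate
up a tilted periodic loss, a mechanism known in physics \citep{buttiker}.

\begin{prop}
Let $d=1$, $\gamma=2$, $\delta=0$, $\beta=0$, $\alpha_0=1/2$ and $v=\mu=1$.
There are a loss, an initial point and an oracle satisfying
Assumptions~\ref{a1}--\ref{a3}, and a constant $c_1>0$, such that with
probability at least $1/2$,
\[
\frac1T\sum_{t\le T}f'(w_t)^2\ge\frac{c_1}{\ln T}\qquad\text{for all large }T.
\]
In particular, no bound $\mathcal O(s^{-2}T^{-1/2}\ln T)$ holds at $s=1/3$.
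\end{prop}

\begin{proof}
Let $\phi(w)=4(\cos w)_+-1$ and $\sigma_t=72\,t^{1/4}$. First run Adam from
$w_1=0$ with the following rule. If $\cos w_t\le0$, set $g_t=-1$. Otherwise draw
$g_t\in\{-\sigma_t,\sigma_t\}$ with mean $\phi(w_t)$. In both cases
$\E_{t-1}g_t=\phi(w_t)$, and $g_t^2$ and $a_t$ are predictable. Since
$v_t\le1+72^2\sum_kk^{-3/2}\le1+3\cdot72^2$,
\[
\frac1{216\sqrt t}\le a_t\le\frac1{\sqrt t},\qquad
a_t\sigma_t^2\ge24,\qquad |w_{t+1}-w_t|\le72\,t^{-1/4}.
\]
Let $\psi(w)=2w-\cos w$, so that $1\le\psi'\le3$ and $\psi''=\cos$. By Taylor's
formula, with deterministic error bounds,
\[
\E_{t-1}\psi(w_{t+1})-\psi(w_t)
=-a_t\phi(w_t)\psi'(w_t)+\tfrac12a_t^2g_t^2\cos w_t+\mathcal O(t^{-3/4})
\ge a_t-\mathcal O(t^{-3/4}).
\]
Indeed, if $\cos w_t\le0$, the two main terms are at least $a_t$ and $-1/(2t)$.
Otherwise they are at least $a_t(1-12\cos w_t)$ and $12a_t\cos w_t$.

The martingale parts of $\psi(w_t)$ and $w_t$ have increments
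$\mathcal O(t^{-1/4})$. By the strong law for martingales, they are
$o(\sqrt t)$ almost surely. Hence, almost surely,
\[
\liminf_{t\to\infty}\frac{w_t}{\sqrt t}\ge\frac1{432},\qquad
w_{T+1}=-\sum_{t\le T}a_t\phi(w_t)+o(\sqrt T).
\]
Since $\sum_{t\le T}a_t^2\le1+\ln T$, Cauchy--Schwarz gives
$\sum_{t\le T}\phi(w_t)^2\ge c_1T/\ln T$ for all large $T$. In addition,
$\inf_t(w_t-\sqrt t/500)>-\infty$ almost surely. Starting from $2\pi N$, with
$N$ an integer, translates the whole run by $2\pi N$. We may therefore choose $N$
so that the event $\mathcal E=\{w_t\ge\sqrt t/500\text{ for all }t\}$ has
probability at least $1/2$.

Now let $f(w)=\int_0^w\phi$ for $w\ge0$ and $f(w)=3w+w^2/2$ for $w<0$. Its
derivative is $4$-Lipschitz. Since $\phi$ has mean $4/\pi-1>0$ over a period,
$f$ is bounded below and grows linearly as $w\to+\infty$. Let the oracle follow
the rule above when $w_t\ge\sqrt t/500$, and return $f'(w_t)$ otherwise. It is
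unbiased. It also satisfies the ABC inequality, because
$\sigma_t^2\le500\cdot72^2\,w_t$ whenever noise is used. On $\mathcal E$, its
run from $w_1=2\pi N$ coincides with the run just analyzed, and
$f'(w_t)=\phi(w_t)$ for all $t$.
\end{proof}

\end{document}
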